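\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hA}{\widehat A}
\newcommand{\hM}{\widehat M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\lfa}{\rho_{\mathrm{LFA}}}

\begin{document}

\begin{frontmatter}

\title{Exactness of the local Fourier analysis for lexicographic Gauss--Seidel smoothing can depend on the shape of the rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Fourier analysis (LFA) gives the exact convergence factors of multigrid methods on rectangles when the components are compatible with reflections. This excludes the lexicographic Gauss--Seidel smoother. We study the Galerkin two-grid method with bilinear interpolation and one forward sweep, for the five-point Dirichlet problem for $-\varepsilon u_{xx}-u_{yy}$ on $(0,1)\times(0,b)$. For $\varepsilon\le1/4$ we compute the LFA factor and prove that it bounds the spectral radius on every grid. Whether this bound is attained as $h\to0$ depends on an explicit critical height $\sigma(\varepsilon)$: it is not attained if $b<\sigma$, and it is attained for all but finitely many $b>\sigma$. For every $\varepsilon<1$, the same alternative decides whether a distinguished LFA eigenvalue is a limit of Dirichlet eigenvalues. For the Poisson equation on the unit square, we prove that the LFA eigenvalue $2/5$ is such a limit.
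\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep Gauss--Seidel \sep non-normal matrices
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since the work of Brandt \cite{Bra77}, multigrid methods have been designed with the local Fourier analysis (LFA), which ignores the boundary. Rodrigo, Gaspar and Zikatanov \cite{RGZ} asked for which non-periodic problems it yields the true convergence factor, that is, the spectral radius of the iteration matrix. Using odd and even extensions, they showed that it does so on rectangles if all components are compatible with reflections; see also \cite{ST}.

The lexicographic Gauss--Seidel method, which is the standard first example for the LFA \cite{TOS,HG}, is not compatible with reflections. The theories of Brandt \cite{Bra94} and Stevenson \cite{Ste} allow such smoothers, but they estimate norms, with additional relaxation near the boundary. They do not bound the spectral radius from below. This is a real obstacle, because the eigenvalues of non-normal Toeplitz matrices need not approach the range of the symbol \cite{SS,RT}. Related discrepancies are well documented for convective and parabolic problems \cite{FM}.

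Here we consider the elliptic problem $-\varepsilon u_{xx}-u_{yy}=f$ on $(0,1)\times(0,b)$, and the unmodified Galerkin two-grid method with one forward sweep. Put
\begin{equation}\label{rhosigma}
\rho_*=\frac{(1+\varepsilon)^2}{1+4\varepsilon+5\varepsilon^2},\qquad
\sigma=\frac{(1+\varepsilon)(1+3\varepsilon)}{2\varepsilon(1+3\varepsilon+3\varepsilon^2)} .
\end{equation}
For $\varepsilon\le1/4$ we prove that the LFA factor is $\rho_*$ and that the spectral radius is always smaller. As $h\to0$, the spectral radius stays away from $\rho_*$ if $b<\sigma$, and it tends to $\rho_*$ for all but finitely many $b>\sigma$ (Theorem~\ref{main}). All these rectangles have the same interior stencils, edges and corners. Hence no analysis of these local pieces can decide whether the LFA is exact.

For $1/4<\varepsilon<1$ we prove the same alternative for the eigenvalues near $\rho_*$. For the Poisson equation on the unit square we prove that an eigenvalue tends to $\rho_*=2/5$. For $\varepsilon>1/4$ we do not prove a matching upper bound on the spectral radius.

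The mechanism is as follows. The error component belonging to $\rho_*$ drifts along lines of slope $\sigma$ and leaves the rectangle after $O(1/h)$ cycles. If it leaves through the left side, it creates a smooth error. The coarse-grid correction carries this error at once to the right side, where it creates the original component again. The gain of this loop is only of order $h^5$, but a polynomial loss over $1/h$ cycles does not change the limiting spectral radius. The loop closes only if a line of slope $\sigma$ joins the two vertical sides.

Our proofs use the odd extension of \cite{RGZ} for the coarse-grid correction. They also adapt positive commutators \cite{Mou} and analytic deformations \cite{AC} from scattering theory. The sensitivity of non-Hermitian spectra to geometry and to weak long-range couplings has been studied for lattice models in physics \cite{ZYF,YL,GFHW}.

\section{Preliminaries}

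\subsection{The Dirichlet problem and the two-grid method}

Fix $0<\varepsilon\le1$ and a rational $b>0$. Let $h=1/n$, where $n$ and $bn$ are even and at least $4$. Positive constants $C,c$ may depend on $\varepsilon$ and $b$, but not on $n$. The grid is
\[
\Omega=\{1,\dots,n-1\}\times\{1,\dots,bn-1\},
\]
and $z=(z_1,z_2)$ corresponds to the point $(x,y)=hz$. Grid functions are complex valued and are extended by zero. Norms and inner products are Euclidean.

Let $T_1u(z)=u(z_1+1,z_2)$ and $T_2u(z)=u(z_1,z_2+1)$ for $z\in\Omega$, and let $K_l=2I-T_l-T_l^T$. The five-point matrix and its lower triangular part are
\[
A=\varepsilon K_1+K_2,\qquad M=\varepsilon(2I-T_1^T)+(2I-T_2^T).
\]
The symmetric part of $M$ is $(1+\varepsilon)I+A/2$. A point is \emph{coarse} if both of its coordinates are even, and $\cF$ is the set of the other points. With the bilinear interpolation $P$, the iteration matrix is
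\[
E=\bigl(I-P(P^TAP)^{-1}P^TA\bigr)(I-M^{-1}A).
\]

Every grid function is uniquely of the form $\alpha+Pv$ with $\alpha$ supported in $\cF$. We call $\alpha$ its \emph{surplus}. For $X\in\{A,M\}$ put
\[
X_{ff}=1_\cF X1_\cF,\quad X_{fc}=1_\cF XP,\quad X_{cf}=P^TX1_\cF,\quad X_c=P^TXP,\quad
\widehat X=X_{ff}-X_{fc}X_c^{-1}X_{cf}.
\]
Thus $\widehat X\alpha=(Xu)|_\cF$, where $u$ has surplus $\alpha$ and $P^TXu=0$.

\begin{lem}\label{pencil}
A number $\lambda\ne0$ is an eigenvalue of $E$ if and only if $\lambda=1-1/\omega$, where $L(\omega)=\omega\hA-\hM$ is singular.
\end{lem}
\begin{proof}
The range of $E$ lies in $\ker P^TA$, whose elements are determined by their surpluses. Let $w\in\ker P^TA$ have surplus $\alpha$. Then $q=M^{-1}Aw$ satisfies $P^TMq=0$, so its surplus is $\hM^{-1}\hA\alpha$. The coarse-grid correction preserves surpluses. Hence $E$ acts on $\ker P^TA$ as $I-\hM^{-1}\hA$.
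\end{proof}

\subsection{The periodic problem}

The same stencils define operators on periodic grids and on $\mathbb Z^2$; the latter carry a superscript $\infty$. The LFA factor $\lfa$ is the supremum of the spectral radii of the $4\times4$ Fourier symbols of $E$ over the frequencies $\theta\notin\pi\mathbb Z^2$. Put
\[
m=1+2\varepsilon,\quad \omega_*=\frac{m^2+\varepsilon^2}{2\varepsilon m},\quad
v_1=\frac{2\varepsilon(m^2-\varepsilon m+\varepsilon^2)}{m^2},\quad v_2=\frac{m^2-\varepsilon^2}{m^2},
\]
so that $\rho_*=1-1/\omega_*$ and $\sigma=v_2/v_1$. Let $w_l(z)=\sin(\pi z_l/2)$. We partition $\mathbb Z^2$ into $4\times4$ \emph{tiles} $B$, and write $(\cdot,\cdot)_B$ for the inner product on $B$.

\begin{lem}\label{wave}
We have $A^\infty_{cf}w_1=0$, $A^\infty_{ff}w_1=2\varepsilon w_1$, and
\[
\hM^\infty w_1=(\hM^\infty)^Tw_1=2\varepsilon\omega_*w_1,\qquad
([\hM^\infty,z_l]w_1,w_1)_B=v_l\|w_1\|_B^2 .
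\]
In particular, $\rho_*$ is an eigenvalue of the symbol of $E$ at $\theta=(\pi/2,0)$.
\end{lem}
\begin{proof}
We have $A^\infty w_1=2\varepsilon w_1$ and $P^Tw_1=0$. The function
\begin{equation}\label{qstar}
q_*=w_1-(\varepsilon/m)\cos(\pi z_1/2)
\end{equation}
has surplus $w_1$, and $M^\infty q_*=2\varepsilon\omega_*w_1$. The reflection $z\mapsto-z$ gives the statement for the transpose.

Next, let $\alpha$ equal $e^{i\theta\cdot z}$ on the odd columns and zero elsewhere. Interpolation in $z_2$ reproduces $e^{i\theta_2z_2}$ up to $O(\theta_2^2)$. Up to this error, a $2\times2$ Schur complement gives
\[
\frac{(\hM^\infty\alpha,\alpha)_B}{\|\alpha\|_B^2}
=\frac{\mu^2-\varepsilon^2e^{-2i\theta_1}}{\mu(1+\cos^2\theta_1)-2\varepsilon e^{-i\theta_1}\cos\theta_1},
\qquad \mu=2+2\varepsilon-e^{-i\theta_2}.
\]
At $\theta=(\pi/2,0)+\xi$ this equals $2\varepsilon\omega_*+i(v_1\xi_1+v_2\xi_2)+O(|\xi|^2)$. Compare this with $e^{-i\xi\cdot z}\hM^\infty e^{i\xi\cdot z}=\hM^\infty+i\sum_l\xi_l[\hM^\infty,z_l]+O(|\xi|^2)$.
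\end{proof}

Let $\cW=\operatorname{span}\{w_1\}$ if $\varepsilon<1$, and $\cW=\operatorname{span}\{w_1,w_2\}$ if $\varepsilon=1$. An operator is \emph{$2$-periodic} if it commutes with translations by $2\mathbb Z^2$. Such operators do not couple $w_1$ and $w_2$ on a tile. By symmetry when $\varepsilon=1$, we therefore have in all cases
\begin{equation}\label{positive}
\Re([\hM^\infty,z_l]w,w)_B\ge c\|w\|_B^2,\qquad w\in\cW,\quad l=1,2.
\end{equation}

\subsection{Comparison of the two problems}

Let $\Pi$ be $\mathbb Z^2$, or a half-plane that contains $\Omega$ and shares a side with it. The matrix $M_c$ is banded and uniformly coercive. Conjugation with a weak exponential weight \cite{CT} shows that the entries of $M_c^{-1}$, and hence of $\hM$, decay exponentially. The resolvent identity then gives
\begin{equation}\label{localM}
|\hM(z,z')-\hM^\Pi(z,z')|\le Ce^{-c|z-z'|-c\operatorname{dist}(z,\Pi\setminus\Omega)},\qquad z\in\Omega,
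\end{equation}
where kernels are extended by zero. We write $d(z)=\operatorname{dist}(z,\mathbb Z^2\setminus\Omega)$ and $\langle p\rangle=1+|p|$.

For a function $u$ on $\Omega$, let $w^z\in\cW$ be its best approximation on the window $z+\{0,\dots,3\}^2$. Let $\cD(u)$ be the sum over all $z\in\mathbb Z^2$ of the squared errors of these approximations. The coefficients of $w^z$ on two neighbouring windows differ by at most $C$ times the sum of the two errors, and they vanish on windows that miss $\Omega$. Summation along paths gives
\begin{equation}\label{trace}
\sum_z|(u-w^z)(z+p)|^2\le C\langle p\rangle^2\cD(u),\qquad
\sum_{z\in\ell_r}|u(z)|^2\le Cr\,\cD(u).
\end{equation}
Here $\ell_r$ is the grid line at distance $r$ from any one side.

\begin{lem}\label{freeze}
Let $\Gamma$ be a matrix on $\cF$. For each tile $B$, let $\Gamma_B$ be a $2$-periodic operator with kernel bounded by $Ce^{-c|z-z'|}$, such that
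\[
|\Gamma(z,z')-\Gamma_B(z,z')|\le C(\eta+e^{-cd(z)})e^{-c|z-z'|},\qquad z\in B\cap\cF .
\]
If $\Re(\Gamma_Bw,w)_B\ge\kappa_B\|w\|_B^2$ on $\cW$, with $0\le\kappa_B\le C$, then
\[
\Re(\Gamma u,u)\ge\sum_B\kappa_B\|u\|_B^2-C\eta\|u\|^2-C\cD(u)^{1/2}\|u\|.
\]
\end{lem}
\begin{proof}
In $\sum_B(\Gamma u,u)_B$, replace $\Gamma$ by $\Gamma_B$ and estimate the error with the second inequality in \eqref{trace}. Then replace $u$ by its best approximation on $B$, apply the hypothesis, and return to $u$. By the first inequality in \eqref{trace}, these replacements cost at most $C\cD(u)^{1/2}\|u\|$.
\end{proof}

\section{An energy inequality and the upper bound}

In one dimension, put $Z=(T+T^T)/2$, $D=(T-T^T)/2$ and $S=I-Z^2$. Let $Q$ be the orthogonal projection onto the range of linear interpolation, and let $N=I-Q$. Split each sine mode into its parts on the even and the odd points. In this basis $Z$ has blocks $\left(\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right)$ with $0\le t\le1$, and $Q$ projects onto $(1,t)^T$. For $t=0$ only the odd part is present. Hence $Q$ commutes with $S$, and
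\begin{equation}\label{oneD}
K\ge2(I+Z^2)N,\quad NKN\le2(I+2Z^2)N,\quad Q(2I-Z)Q=2(2I-S)^{-1}Q,\quad S\le K.
\end{equation}
Moreover,
\begin{equation}\label{oneD2}
\|Du\|^2=(Su,u)-\tfrac12(|u_1|^2+|u_{n-1}|^2),\qquad
Nu=-ZNu\ \text{ at the even points}.
\end{equation}

Given a surplus $\alpha$, let $q$ have surplus $\alpha$ and satisfy $P^TMq=0$. We split $q=p+y$ and $y=y_1+y_2+y_3$ orthogonally, with
\[
p=Q_1Q_2q,\quad y_1=N_1Q_2q,\quad y_2=Q_1N_2q,\quad y_3=N_1N_2q .
\]
Let $\beta$ be the sum of the squared norms of $p$ on the first and last rows and columns. Define
\begin{align*}
k_1&=(K_1(y_2+y_3),y_2+y_3), & W_1&=\tfrac{\varepsilon^2}{m}(I+S_2), & r_1&=\|W_1^{1/2}y_1-\varepsilon W_1^{-1/2}D_1p\|,\\
k_2&=(K_2(y_1+y_3),y_1+y_3), & W_2&=\tfrac1{2+\varepsilon}(I+S_1), & r_2&=\|W_2^{1/2}y_2-W_2^{-1/2}D_2p\|.
\end{align*}
With $\gamma=2\omega_*-2=1/\varepsilon+\varepsilon/m$, we also set
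\[
a_0=\gamma-\varepsilon-\frac1{2+\varepsilon}=(1-\varepsilon^2)\Bigl(\frac1\varepsilon-\frac1{m(2+\varepsilon)}\Bigr),\quad
a_1=\frac{\varepsilon\gamma}2-\frac1{2+\varepsilon},\quad a_2=\frac\gamma2-\frac{\varepsilon^2}m .
\]
These three numbers are positive, except that $a_0=0$ for $\varepsilon=1$.

\begin{lem}\label{energy}
The quantity $Y=\Re(L(\omega_*)\alpha,\alpha)$ satisfies
\begin{equation}\label{Y}
Y\ge\varepsilon\gamma\|Z_1y_1\|^2+\gamma\|Z_2y_2\|^2+a_0\|y_2\|^2+a_1k_1+a_2k_2+r_1^2+r_2^2+\beta/4 .
\end{equation}
This also holds on periodic grids, with $\beta=0$. On $\Omega$ we have $Y\ge c\cD(\alpha)$ and $\hA\ge cI$.
\end{lem}
\begin{proof}
Let $k=(\hA\alpha,\alpha)=\min_v(A(y+Pv),y+Pv)$. Since $K_1$ commutes with $Q_2$, and $K_2$ with $Q_1$, \eqref{oneD} gives
\begin{align*}
k&\ge2\varepsilon(\|y_1\|^2+\|Z_1y_1\|^2)+2(\|y_2\|^2+\|Z_2y_2\|^2)+\varepsilon k_1+k_2,\\
(Ay,y)&\le2\varepsilon(\|y_1\|^2+2\|Z_1y_1\|^2)+2(\|y_2\|^2+2\|Z_2y_2\|^2)+\varepsilon k_1+k_2 .
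\end{align*}
It also gives $k_l\ge2\|y_3\|^2$, $(S_2y_1,y_1)\le k_2$ and $(S_1y_2,y_2)\le k_1$.

As $(Mq,p)=0$, we have $(\hM\alpha,\alpha)=(Mq,y-p)$. Therefore
\begin{align*}
\Re(\hM\alpha,\alpha)&=\Re(My,y)-\Re(Mp,p)+2\varepsilon\Re(D_1p,y_1)+2\Re(D_2p,y_2)\\
&=\Re(My,y)+(W_1y_1,y_1)+(W_2y_2,y_2)-r_1^2-r_2^2\\
&\quad+\bigl\{\varepsilon^2\|W_1^{-1/2}D_1p\|^2+\|W_2^{-1/2}D_2p\|^2-\Re(Mp,p)\bigr\}.
\end{align*}
For numbers $s_1,s_2\in[0,1]$ we have
\[
\frac{2s_1}{1+s_2}+\frac{s_2}{1+s_1}\le\frac2{2-s_1}.
\]
Indeed, the left side is convex in $s_2$. For $s_2=0$ and $s_2=1$ the inequality reduces to $(1-s_1)^2\ge0$ and $s_1(1-s_1+s_1^2)\ge0$. Multiply it by $\varepsilon$, add the inequality with the indices exchanged, and apply the result to the commuting matrices $S_1,S_2$. By \eqref{oneD} and \eqref{oneD2}, the term in braces is then at most $-\beta/4$. Inserting $\Re(My,y)=(1+\varepsilon)\|y\|^2+(Ay,y)/2$ and collecting terms, we obtain \eqref{Y}. The coefficient of $\|y_1\|^2$ is $\varepsilon\gamma-1-\varepsilon^2/m=0$. The periodic case is identical.

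We now bound $\cD(y_1)$. On the first and last columns $D_1p=\pm p$, so $r_1$ and $\beta$ control $y_1$ there. Consequently the following three functions on $\mathbb Z^2$ have squared norms at most $CY$:
\begin{itemize}
\item $y_1(z_1+1,z_2)+y_1(z_1-1,z_2)$, by the bound on $Z_1y_1$;
\item the restriction of $y_1$ to the even columns, by \eqref{oneD2};
\item $y_1(z_1,z_2+1)-y_1(z)$, because $(K_2y_1,y_1)\le2k_2+8\|y_3\|^2$.
\end{itemize}
On a window, these expressions all vanish only for multiples of $w_1$. Thus $\cD(y_1)\le CY$. If $\varepsilon=1$ the same argument applies to $y_2$, and otherwise $\|y_2\|^2\le CY$. Since $\|y_3\|^2\le CY$, we get $\cD(y)\le CY$.

Finally, $\alpha$ differs from $y$ by the interpolant of the coarse values of $y$. These values have squared norm at most $\cD(y)$, because $\cW$ vanishes at coarse points. Hence $\cD(\alpha)\le CY$, and $\|\alpha\|^2\le C\|y\|^2\le Ck$.
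\end{proof}

\begin{thm}\label{upper}
Let $\varepsilon\le1/4$. Then $\rho(E)<\lfa=\rho_*$ on every grid. The eigenvalues of $E$ lie in a compact subset of $\{|\lambda|\le\rho_*\}$ that is independent of the grid and meets the circle $|\lambda|=\rho_*$ only at $\rho_*$.
\end{thm}
\begin{proof}
Let $L(\omega)\alpha=0$ with $\alpha\ne0$. Then $\omega=\xi+i\eta=(Mq,q)/k$ and $Y=(\omega_*-\xi)k$. With $\omega_-=1/(1+\rho_*)$, the condition $|1-1/\omega|\le\rho_*$ reads
\[
\eta^2\le(\omega_*-\xi)(\xi-\omega_-).
\]
Here $\omega_*\ge3$ and $\omega_-\le3/5$.

From $\|M-2(1+\varepsilon)I\|\le1+\varepsilon$ we get $\eta^2\le\xi^2/3$. From $k\le(Aq,q)\le4(1+\varepsilon)\|q\|^2$ we get $(\xi-\frac12)k\ge(1+\varepsilon)\|q\|^2$ and $\xi\ge3/4$. For $3/4\le\xi\le2$ we have $\xi^2/3<(3-\xi)(\xi-3/5)$, which settles this range.

Let $\xi\ge2$. Then
\[
(\xi-\omega_-)k\ge\tfrac{14}{15}(\xi-\tfrac12)k\ge\tfrac{14}3\varepsilon\|q\|^2 .
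\]
We have $\eta k=\Im(My,y)+\Im(Mp,y)$ and $(Mp,y)=\varepsilon((D_1-Z_1)p,y_1)-(T_2^Tp,y_2)$. Since $D_1$ exchanges even and odd columns, \eqref{oneD2} gives $|(D_1y_1,y_1)|\le2\|Z_1y_1\|\|y_1\|$. The definition of $r_1$ gives $\varepsilon|\Im(D_1p,y_1)|\le\sqrt2\varepsilon r_1\|y_1\|$. We also use $\|D_2(y_1+y_3)\|^2\le k_2$ and $\|y_3\|^2\le k_2/2$, and bound the other terms by $\|D_l\|,\|T_2\|\le1$. The result is
\begin{align*}
|\eta|k\le{}&\varepsilon\|Z_1y_1\|(2\|y_1\|+\|p\|)+\sqrt2\varepsilon r_1\|y_1\|\\
&+(1+\varepsilon/\sqrt2)\sqrt{k_2}\,\|y_1+y_3\|+\|y_2\|\bigl((1+\varepsilon)\|y_2\|+\|p\|\bigr).
\end{align*}
In \eqref{Y} we have $\varepsilon\gamma\ge1$, $a_2\ge1/(2\varepsilon)$ and $a_0\ge4/(5\varepsilon)$. The Cauchy--Schwarz inequality yields
\[
\eta^2k^2\le\varepsilon Y\bigl[1.25\|y_1+p\|^2+0.5\|y_1\|^2+2.8\|y_1+y_3\|^2+3.3\|y_2+p\|^2\bigr]\le4.6\,\varepsilon Y\|q\|^2 .
\]
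Thus $\eta^2\le\frac{69}{70}(\omega_*-\xi)(\xi-\omega_-)$. On $\Omega$ we have $Y\ge c\cD(\alpha)>0$, so $\xi<\omega_*$. This proves the statements about the eigenvalues of $E$.

On periodic grids, the same argument bounds the eigenvalues of the symbol at all frequencies in $\pi\mathbb Q^2\setminus\pi\mathbb Z^2$. By continuity $\lfa\le\rho_*$, and Lemma~\ref{wave} gives equality.
\end{proof}

\section{Rectangles below the critical height}

We conjugate $L$ with an exponential weight that acts on $w_1$ and leaves constants unchanged. The weight must vanish on the vertical sides, and this is where the shape enters. We write $v\cdot\nabla=v_1\partial_x+v_2\partial_y$.

\begin{lem}\label{escape}
If $b<\sigma$, there is a real trigonometric polynomial $G$ such that $g=G\sin\pi x$ satisfies $v\cdot\nabla g>0$ on $[0,1]\times[0,b]$.
\end{lem}
\begin{proof}
Take $b<\sigma'<\sigma$ and $\ell=\sigma'(\frac12-x)+y-\frac b2$. Then $\ell>0$ on the left side and $\ell<0$ on the right side. For $G=\sinh\Lambda\ell$ we have
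\[
v\cdot\nabla g=v_1\cosh(\Lambda\ell)\bigl[\pi\cos\pi x\,\tanh\Lambda\ell+\Lambda(\sigma-\sigma')\sin\pi x\bigr].
\]
The first term in the bracket is positive near the vertical sides. The second is nonnegative, and it dominates elsewhere if $\Lambda$ is large. Now approximate $G$ in $C^1$ on the rectangle by a trigonometric polynomial of large period.
\end{proof}

On $\mathbb Z^2$ we define the real symmetric operator
\[
H=D_1^T\,\chi\,D_1,\qquad \chi(z)=n\bigl(\sin\pi hz_1-1_{\{z_1\text{ odd}\}}\sin\pi h\bigr)G(hz).
\]
It couples only points of equal parity in the same row, and $\chi=0$ for $z_1\in\{0,1,n-1,n\}$. Hence $H$ commutes with the indicator functions of $\Omega$ and of each parity class. It also annihilates the function $\mathbf 1_c$ that equals $1$ at all coarse points of $\mathbb Z^2$ and $0$ elsewhere. For a matrix $X$ on $\Omega$, put $X(\delta)=e^{\delta H}Xe^{-\delta H}$.

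\begin{lem}\label{analytic}
There is $\delta_0>0$, independent of $n$, such that $\|\hA(\delta)\|+\|\hM(\delta)\|\le C$ for all complex $|\delta|\le\delta_0$.
\end{lem}
\begin{proof}
Consider operators on $\mathbb Z^2$ of the form $Xu(z)=\sum_px_{p,\bar z}(hz)u(z+p)$, where $\bar z$ is the parity class of $z$ and the coefficients are analytic. The norms
\[
\|X\|_r=\sum_pe^{r|p|}\max_{\bar z}\sup_{|\Im\zeta|<r}|x_{p,\bar z}(\zeta)|,\qquad 0<r\le1,
\]
are submultiplicative. We have $H=ng(hz)S_1+H_1$ with $\|H_1\|_1\le C$, and $S_1$ contains only even shifts $p'$. The commutator of $ngS_1$ with $X$ is therefore made up of the coefficients
\[
n\bigl(g(\zeta)x_{p,\bar z}(\zeta+hp')-x_{p,\bar z}(\zeta)g(\zeta+hp)\bigr).
\]
Cauchy's estimate gives $\|[H,X]\|_{r'}\le C\|X\|_r/(r-r')$ for $r'<r$. We iterate this in $j$ equal steps, as in the proof of the abstract Cauchy--Kovalevskaya theorem, and get $\|\operatorname{ad}_H^jX\|_{1/2}\le(Cj)^j\|X\|_1$.

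So, for a $2$-periodic stencil $X$ and small $|\delta|$, the series $X(\delta)=\sum_j\delta^j\operatorname{ad}_H^jX/j!$ converges, and the kernel of $X(\delta)-X$ is bounded by $C|\delta|e^{-|z-z'|/2}$. The restriction of this series to $\Omega$ is the conjugate of the restriction of $X$. This bounds all blocks of $A(\delta)$ and $M(\delta)$, and also $M_c(\delta)^{-1}$.

It remains to treat $A_c(\delta)^{-1}$. For a coarse function $u$ supported in $\Omega$, the energy $|u|_c^2=(A_cu,u)$ is equivalent to the sum of its squared differences. If $X\mathbf 1_c=0$, then $X(\delta)\mathbf 1_c=0$, and so
\[
\|Xu\|\le C|u|_c,\qquad \|(X(\delta)-X)u\|\le C|\delta|\,|u|_c .
\]
This applies to $A_{fc}^\infty$, and to $X_1=\sqrt\varepsilon(T_1-I)P$ and $X_2=(T_2-I)P$ on $\mathbb Z^2$. Since $A_c(\delta)$ is the restriction of $\sum_lX_l(-\delta)^TX_l(\delta)$, we get $\Re(A_c(\delta)u,u)\ge|u|_c^2/2$ for small $|\delta|$. As $A_{cf}(\delta)=A_{fc}(-\delta)^T$, the product $A_{fc}(\delta)A_c(\delta)^{-1}A_{cf}(\delta)$ is bounded.
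\end{proof}

\begin{thm}\label{gap}
Let $\varepsilon<1$ and $b<\sigma$. There is $c>0$ such that, for all large $n$, the matrix $E$ has no eigenvalue with $|\lambda-\rho_*|\le c$.
\end{thm}
\begin{proof}
Expand $\Gamma=[\hM,H]$ by the Leibniz rule and freeze the coefficients on each tile. With the decay estimates behind \eqref{localM}, we see that Lemma~\ref{freeze} applies with $\eta=h$ and
\[
\Gamma_B=\sum_l\partial_lg\,[\hM^\infty,z_l]S_1+[\hM^\infty,H_{1,B}],
\]
where $H_{1,B}$ is the frozen version of $H_1$. By Lemma~\ref{wave}, $w_1$ is both a left and a right eigenvector of $\hM^\infty$, so the last term does not contribute to $(\Gamma_Bw_1,w_1)_B$. Since $S_1w_1=w_1$, we can take $\kappa_B=v\cdot\nabla g\ge c$.

The matrix $[H,\hA]$ is skew-symmetric. For small real $\delta>0$ and large $n$, Lemmas~\ref{energy} and~\ref{analytic} and Cauchy's estimate give
\[
\Re\bigl(e^{\delta H}L(\omega_*)e^{-\delta H}u,u\bigr)
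\ge c\cD(u)+\delta\bigl(c\|u\|^2-C\cD(u)^{1/2}\|u\|\bigr)-C\delta^2\|u\|^2 .
\]
For a fixed small $\delta$ the right side is at least $c\delta\|u\|^2/2$. As $\|\hA(\delta)\|\le C$, the matrix $L(\omega)$ is invertible in a fixed neighbourhood of $\omega_*$. Lemma~\ref{pencil} completes the proof.
\end{proof}

\section{Rectangles above the critical height}

In this section, either $\varepsilon<1$ and $b>\sigma$, or $\varepsilon=b=1$. We take $n$ large, and the symbols $\lesssim$ and $O(\cdot)$ may hide fixed powers of $\log n$.

\subsection{An auxiliary problem}

We first remove the long-range part of the coarse-grid solve. Put
\[
R=\log^4n,\qquad \tau=R^2/n,\qquad t_0=\tau^{-2},\qquad \omega=\omega_*+\frac{s}{2\varepsilon n},
\]
\[
G_0=\int_0^{t_0}e^{-tA_c}\,dt,\qquad \hA_0=A_{ff}-A_{fc}G_0A_{cf},\qquad L_0=\omega\hA_0-\hM .
\]
Note that $\hA\le\hA_0\le CI$.

The symbol of $A_{fc}^\infty$ is $O(|\theta|^2)$, because $A^\infty P$ annihilates affine functions. The symbol $a_c$ of $A_c^\infty$ satisfies $\Re a_c(\theta+i\eta)\ge c|\theta|^2-C|\eta|^2$ for $\theta$ in the period cell centred at $0$ and bounded $\eta$. Shifting the contour by a multiple of $(1+t)^{-1/2}$, we find that the kernel of $(A_{fc}e^{-tA_c}A_{cf})^\infty$ is at most $C(1+t)^{-3}e^{-4|z-z'|/\sqrt{1+t}}$.

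The operators $A$, $P$ and $1_\cF$ commute with odd extension, as in \cite{RGZ}. The kernels of $\hA_0$ on $\Omega$ and on half-planes are therefore sums over mirror images. Integrating in $t$ and using \eqref{localM}, we obtain for bounded $\omega$ and $z\in\Omega$
\begin{equation}\label{kernel}
\begin{aligned}
|L_0(z,z')|+|L_0^\Pi(z,z')|&\le C\langle z-z'\rangle^{-4}e^{-2\tau|z-z'|},\\
|L_0(z,z')-L_0^\Pi(z,z')|&\le C\bigl(\langle z-z'\rangle+\operatorname{dist}(z,\Pi\setminus\Omega)\bigr)^{-4}e^{-2\tau|z-z'|}.
\end{aligned}
\end{equation}
The same bounds hold for $\hA_0$.

We use the dual norm
\[
\|g\|_*=\sup_{u\ne0}|(g,u)|\big/\bigl(\cD(u)+h\|u\|^2\bigr)^{1/2}.
\]
By \eqref{trace}, $|g|\le d^{-2}$ implies $\|g\|_*\le C\sqrt n$. The \emph{inflow strips} consist of the points of $\Omega$ within distance $n^{1/8}$ of the right or the top side, and at distance at least $\sqrt n$ from the other three sides.

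\begin{lem}\label{resolvent}
The matrix $L_0$ is invertible for $|s|\le R$. If in addition $\Re s=1$, then:
\begin{enumerate}
\item[(a)] $\|L_0^{-1}g\|\le C\sqrt n\|g\|_*$ and $|g'^TL_0^{-1}g|\le C\|g'\|_*\|g\|_*$;
\item[(b)] if $|g|\lesssim d^{-2}$ on $\Omega$ and $|g|\lesssim n^{-1/2}$ in the inflow strips, then $\|L_0^{-1}g\|\lesssim n^{15/16}$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\Re s=1$, Lemma~\ref{energy} gives $\Re(L_0u,u)\ge c(\cD(u)+h\|u\|^2)$, which proves (a).

Let $\psi=\tau z_l$ or $\psi=\frac12\log(n^{-1/4}+hz_l)$. We claim that
\begin{equation}\label{weighted}
\Re(e^\psi L_0e^{-\psi}u,u)\ge c\cD(u)+c(\psi'u,u)+\frac{\Re s}{2\varepsilon n}(\hA_0u,u)-n^{-5/4}\|u\|^2 .
\end{equation}
Put $\eta=\max\psi'\le n^{-3/4}$ and $\Delta\psi=\psi(z)-\psi(z')$. In both cases $|\psi''|\le2\eta^2$ and $e^{|\Delta\psi|}\le Cn^{1/8}e^{\tau|z-z'|}$.

Conjugation multiplies the kernel of $\hA_0$ by $\cosh\Delta\psi+\sinh\Delta\psi$. By \eqref{kernel}, the first term changes $\hA_0$ by $O(\eta^2n^{1/8})=O(n^{-11/8})$ in norm. The second gives a real skew-symmetric matrix of norm $O(\eta n^{1/8})$, which contributes only through $\Im\omega=O(h)$. Next,
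\[
-e^\psi\hM e^{-\psi}=-\hM+\psi'[\hM,z_l]+O(\eta^2).
\]
We apply Lemma~\ref{freeze} and \eqref{positive} to $\eta^{-1}\psi'[\hM,z_l]$. The error $C\eta\cD(u)^{1/2}\|u\|$ is absorbed by means of Lemma~\ref{energy}, and \eqref{weighted} follows.

With the first weight, $\psi'=R^2/n$ dominates the last two terms of \eqref{weighted} for $|s|\le R$. This proves invertibility.

Now let $\Re s=1$, $|g|\le z_l^{-2}$ and $u=L_0^{-1}g$. The second weight satisfies $\psi'\ge ch$ and $\psi'e^{2\psi}=h/2$. Applying \eqref{weighted} to $e^\psi u$ and using \eqref{trace}, we get
\[
\cD(e^\psi u)+h\|u\|^2\le C\sum_{r\le Cn}(n^{-1/4}+hr)^{1/2}r^{-3/2}\sqrt n\,\cD(e^\psi u)^{1/2}\lesssim n^{3/8}\cD(e^\psi u)^{1/2}.
\]
Hence $\|u\|\lesssim n^{7/8}$. In (b), this takes care of the points whose nearest side is the left or the bottom one. By \eqref{trace}, the remaining part of $g$ has dual norm
\[
\lesssim\sum_{r\le n^{1/8}}\sqrt r\,(1+n^{1/4}r^{-2})+\sum_{r>n^{1/8}}\sqrt n\,r^{-3/2}\lesssim n^{7/16},
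\]
and (a) applies.
\end{proof}

\subsection{The wave created by a smooth error}

Let $\varphi=\sin(\pi k_1x)\sin(\pi k_2y/b)$, where now $k=(k_1,k_2)$ is a pair of positive integers with $|k|\le R^3$. Functions of $(x,y)$ are sampled at $hz$. Define
\[
a(x,y)=e^{-s(1-x)/v_1}\varphi_{xyy}\bigl(1,y+\sigma(1-x)\bigr)\quad\text{if } y+\sigma(1-x)\le b,
\]
and $a=0$ otherwise. This function is continuous, it is smooth except for a kink along one line, and $v\cdot\nabla a=sa$.

\begin{lem}\label{emission}
Let $f=A_{fc}\varphi$. There are $u_0$ and $g$, analytic in $|s|\le R$, such that
\[
f=L_0u_0+h^3g,\qquad |f|+|u_0|+|\partial_su_0|\lesssim h^2,\qquad |g|\lesssim d^{-2},\qquad|\partial_sg|\lesssim hd^{-2}.
\]
For $\Re s=1$ and $\varepsilon<1$,
\[
\|L_0^{-1}g-\kappa aw_1\|\lesssim n^{15/16}.
\]
Here $\kappa\ne0$ is real, $|\kappa|$ depends only on $\varepsilon$, and the sign of $\kappa$ does not depend on $k$ or $s$. For $\varepsilon=b=1$, the term obtained by exchanging the roles of $x$ and $y$ must be added to $\kappa aw_1$.
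\end{lem}
\begin{proof}
\emph{Step 1: the interior.} On functions $e^{i\xi\cdot z}e(z)$, with $e$ a $2$-periodic surplus, $L_0^\infty$ acts by a $3\times3$ matrix. The part of this matrix that contains $G_0$ is $O(|\xi|^2)$, and the rest is analytic and independent of $n$. At $\xi=0$ the matrix is singular only if $\omega$ is the ratio of the symbols of $M$ and $A$ at $(\pi,0)$, $(0,\pi)$ or $(\pi,\pi)$. These ratios are $(1+3\varepsilon)/(4\varepsilon)$, $(3+\varepsilon)/4$ and $3/4$, and all are smaller than $\omega_*$.

At the non-coarse points,
\[
A_{fc}^\infty\varphi=-2h^2\bigl(\varepsilon1_{\{z_1\text{ even}\}}\varphi_{xx}+1_{\{z_2\text{ even}\}}\varphi_{yy}\bigr)+O(h^4).
\]
We solve $L_0^\infty u^\infty=A_{fc}^\infty\varphi$ on the four plane waves that make up $\varphi$. Taylor expansion in $\xi$ gives
\begin{equation}\label{bulk}
u^\infty=h^2(\varphi_{xx}e_1+\varphi_{yy}e_2)+h^3\sum_{|\nu|=3}\partial^\nu\varphi\,e_\nu+O(h^4),
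\end{equation}
with $2$-periodic functions $e_1,e_2,e_\nu$. Put $u_0=u^\infty|_\Omega$ and $g=h^{-3}(L_0^\infty u^\infty-L_0u_0)$ on $\Omega$.

By \eqref{kernel}, the last two terms of \eqref{bulk} contribute $O(d^{-2})$ to $g$. The first term is odd about each side, so it contributes nothing through $\hA_0$. At $z'$ it is $O(h^3(d(z)+|z-z'|))$, so by \eqref{localM} it contributes $O(e^{-cd})$ through $\hM$. All of this holds analytically for $\omega$ in a fixed neighbourhood of $\omega_*$. Differentiation in $s$ therefore gains a factor $h$.

\emph{Step 2: the right side.} Let $\Pi=\{z_1<n\}$ and $r=n-z_1$. Near a point $(n,ny)$, \eqref{bulk} gives
\begin{equation}\label{wall}
h^{-3}u^\infty(z)=\varphi_{xxx}(1,y)V_1(z)+\varphi_{xyy}(1,y)V_2(z)+O\bigl(h\langle z-(n,ny)\rangle^2\bigr).
\end{equation}
Here $V_1=e_{(3,0)}-re_1$ and $V_2=e_{(1,2)}-re_2$, evaluated at $\omega_*$.

On functions that are $2$-periodic in $z_2$, the operator $A_{fc}A_c^{-1}A_{cf}$ is banded, because $a_c(\theta_1,0)$ divides the symbol of $A_{fc}$ at $\theta_2=0$. This defines $L_*^\infty$ and $L_*^\Pi$, the versions of $L(\omega_*)$ on such functions. Their kernels decay exponentially. By the contour shift used above, they differ from $L_0^\infty$ and $L_0^\Pi$ by kernels in $z_1$ whose absolute sums with weight $\langle z_1-z_1'\rangle$ are $O(\tau)$. Differentiating the plane wave equation of Step 1 in $\xi_1$ at $\xi=0$, we find
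\[
L_*^\infty V_1=2\varepsilon r1_{\{z_1\text{ even}\}},\qquad L_*^\infty V_2=2r1_{\{z_2\text{ even}\}}.
\]
Since the symbol is invertible at $\xi=0$, these are the only solutions that are affine in $r$ with $2$-periodic coefficients.

We claim that there are $U_1,U_2$ with
\begin{equation}\label{layer}
L_*^\Pi(V_j+U_j)=L_*^\infty V_j\ \text{ on }\Pi,\qquad |U_1|+|U_2-\kappa w_1|\le Ce^{-cr}.
\end{equation}
Identify a surplus with its coset modulo the range of $P$, and a right-hand side with its extension to $\ker P^T$. Split all functions into a part that is constant in $z_2$ and a part that alternates in $z_2$. Both $A$ and $M$ respect this splitting, and the range of $P$ has no alternating part. So the equation splits as well.

On the alternating part, $L_*^\Pi=\omega_*(\varepsilon K_1+4I)-\varepsilon(2I-T_1^T)-3I$. This operator is banded and coercive, so the correction exists and decays exponentially.

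On the constant part, surpluses and equations live on the odd columns, $\hA=2\varepsilon I$, and $Mq(r)=mq(r)-\varepsilon q(r+1)$. The right-hand side is $0$ for $V_1$, which thus needs no correction. For $V_2$ it is $r$. Put
\[
\Theta=4\varepsilon\omega_*-m-\varepsilon>0,\qquad q(r)=(-1)^{r+1}\bigl(r/\Theta+\varepsilon/\Theta^2\bigr).
\]
Then $P^TMq=0$. The surplus of $q$ is $2q$ at odd $r$, and there $4\varepsilon\omega_*q-Mq=r$. So this surplus is the constant part of $V_2$. It violates the boundary condition, because $q(0)=-\varepsilon/\Theta^2$. The homogeneous solution $q_*$ in \eqref{qstar} equals $\pm\varepsilon/m$ at $r=0$. Thus $q+\kappa q_*$ vanishes at $r=0$ for one of the values $\kappa=\pm m/\Theta^2$, and it then solves the problem on $\Pi$. This proves \eqref{layer}.

\emph{Step 3: the top side.} If $\varepsilon=1$, Step 2 applies by symmetry. If $\varepsilon<1$, both parts of the half-plane problem are coercive. For the part alternating in $z_1$ this follows from $4\varepsilon\omega_*>1+3\varepsilon$. On the constant part, $\hA=2I$ and $\Re M_c\ge(2+\varepsilon)I$. For $q=\alpha+Pu$ with $P^TMq=0$ we then have
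\[
\Re(\hM\alpha,\alpha)=\Re(Mq,\alpha-Pu)\le(2+\varepsilon)\bigl(\|\alpha\|^2-\|u\|^2\bigr)+2\|\alpha\|\|u\|\le(2\omega_*-a_0)\|\alpha\|^2 .
\]
Since $a_0>0$, the analogue of \eqref{layer} holds with exponentially decaying corrections only.

\emph{Step 4: transport.} We have $L_0^\infty w_1=hsw_1$. Since $[\hA_0^\infty,z_l]$ is real and skew-symmetric, Lemma~\ref{wave} gives $[L_0^\infty,z_l]w_1=-v_lw_1+\widetilde w_l$, where $\widetilde w_l$ is bounded, $4$-periodic and orthogonal to $\cW$ on tiles. Taylor's formula, \eqref{kernel} and $v\cdot\nabla a=sa$ yield, on $\Omega$,
\[
L_0^\infty(aw_1)=h\sum_l\partial_la\,\widetilde w_l+O\bigl(h/(1+d')\bigr),
\]
where $d'$ is the distance to the kink in grid units. The remainder has norm $O(n^{-1/2})$. So does the change in the sum when $\partial_la$ is frozen on each tile. The frozen sum has norm $O(1)$ and is orthogonal to $\cW$ on every tile. Hence
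\begin{equation}\label{transport}
\|L_0^\infty(aw_1)\|_*\lesssim1,\qquad |L_0^\infty(aw_1)|\lesssim h .
\end{equation}

\emph{Step 5: conclusion.} Let
\[
u=\kappa aw_1+\varphi_{xxx}(1,y)U_1+\varphi_{xyy}(1,y)(U_2-\kappa w_1)+(\text{the terms from Step 3}),
\]
and put $\widetilde g=g-L_0u+\kappa L_0^\infty(aw_1)$. For $\varepsilon=1$ we include the second wave in both formulas. By \eqref{kernel}, $|\widetilde g|\lesssim d^{-2}$.

Let $z$ lie in the right inflow strip. Both $h^{-3}u_0$ and $u$ are $O(\langle r\rangle)$, so replacing $L_0$ by $L_0^\Pi$ changes $\widetilde g(z)$ by $O(n^{-1/2})$. The terms from Step 3 contribute $O(h)$. Freezing the amplitudes at $(1,hz_2)$, as in \eqref{wall}, and passing to $L_*^\Pi$ and $L_*^\infty$ costs $O(n^{-3/4})$. What remains vanishes by \eqref{layer}, apart from the $O(h)$ term in \eqref{transport}. The top strip is treated in the same way, because $a$ vanishes within distance $c\sqrt n$ of it. Lemma~\ref{resolvent}(b) now applies to $\widetilde g$, and Lemma~\ref{resolvent}(a) applies to the term in \eqref{transport}. Finally, the exponentially decaying terms in $u$ have norm $O(\sqrt n)$.
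\end{proof}

\subsection{The convergence factor}

The gain of the feedback loop turns out to be proportional to
\[
J(\varepsilon,b)=\sum_{j\in\mathbb Z}\bigl[(b-\sigma)F'(\sigma+2jb)+F(\sigma+2jb)\bigr],\qquad
F(y)=\frac{d^4}{dy^4}\tanh\frac{\pi\sqrt\varepsilon\,y}2 .
\]
This function is real analytic for $\varepsilon,b>0$. As $b\to\infty$ it equals $(b-\sigma)F'(\sigma)+F(\sigma)+o(1)$. The real zeros of $F$ are simple, since $\tanh^{(4)}=8\tanh\,(1-\tanh^2)(2-3\tanh^2)$. Hence, for each $\varepsilon$, there are only finitely many $b\ge\sigma$ with $J(\varepsilon,b)=0$.

\begin{thm}\label{lower}
Let $\varepsilon<1$ and $b>\sigma$, or let $\varepsilon=b=1$. If $J(\varepsilon,b)\ne0$, then for all large $n$ the matrix $E$ has an eigenvalue with $|\lambda-\rho_*|\le Cn^{-1}\log^4n$.
\end{thm}
\begin{proof}
The sine modes $\varphi_k$ are eigenvectors of $A_c$, with $\|\varphi_k\|^2=bn^2/16$ on the coarse grid. The eigenvalues satisfy $\lambda_k\ge ch^2|k|^2$ and
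\[
\lambda_k=4h^2\Lambda_k\bigl(1+O(h^2|k|^2)\bigr),\qquad \Lambda_k=\pi^2(\varepsilon k_1^2+k_2^2/b^2).
\]
Put $f_k=A_{fc}\varphi_k$ and $\gamma_k=e^{-t_0\lambda_k}/(\lambda_k\|\varphi_k\|^2)$. Then $L=L_0-\omega\sum_k\gamma_kf_kf_k^T$, so that
\[
\det L=\det L_0\,\det(I-\cB),\qquad \cB_{jk}=\omega\sqrt{\gamma_j\gamma_k}\,f_j^TL_0^{-1}f_k .
\]

\emph{The determinant on a line.} Let $\Re s=1$ and $|s|\le R$. For $|k|>R^3$ we have $\gamma_k\le Ce^{-cR^2}$. The corresponding entries of $\cB$ and $\partial_s\cB$ are smaller than any power of $h$, and we disregard them.

The rotation $z\mapsto(n,bn)-z$ turns $L_0$ into $L_0^T$. Lemma~\ref{emission} therefore also gives $f_j=L_0^Tu_{0,j}'+h^3g_j'$, with $L_0^{-T}g_j'$ approximated by $\pm\kappa a'w_1$. The sign does not depend on $j$, and
\[
a'(x,y)=e^{-sx/v_1}\partial_{xyy}\varphi_j(0,y-\sigma x)\quad\text{if }y\ge\sigma x,
\]
while $a'=0$ otherwise. We obtain
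\[
f_j^TL_0^{-1}f_k=\bigl\{f_j^Tu_{0,k}+h^3(u_{0,j}')^Tg_k\bigr\}+h^6(g_j')^TL_0^{-1}g_k .
\]
Let $\cB^0$ be the part of $\cB$ that comes from the braces, with $|j|,|k|\le R^3$. It is analytic on the whole disc $|s|\le R$, and there $\cB^0$ and $\partial_s\cB^0$ are $O(h^2)$. On our line, Lemma~\ref{resolvent}(a) shows that $\cB-\cB^0$ and its derivative are $O(h^5)$. Hence
\[
\Phi(s):=\partial_s\log\frac{\det L}{\det L_0\,\det(I-\cB^0)}=-\tr\partial_s(\cB-\cB^0)+O(h^6).
\]
The bounds on $\partial_sg_k$ and $\partial_sg_k'$ give
\[
\partial_s\bigl((g_k')^TL_0^{-1}g_k\bigr)=-\frac h{2\varepsilon}(L_0^{-T}g_k')^T\hA_0L_0^{-1}g_k+O(1).
\]
By Lemma~\ref{wave} and \eqref{kernel}, $\|\hA_0(aw_1)-2\varepsilon aw_1\|\lesssim\sqrt n$. The mean of $w_1^2$ is $1/2$, and
\[
\int_0^1\!\!\int_0^baa'\,dy\,dx=e^{-s/v_1}I_k,\qquad
I_k=\int_0^{b-\sigma}\partial_{xyy}\varphi_k(1,y+\sigma)\,\partial_{xyy}\varphi_k(0,y)\,dy .
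\]
Thus, uniformly on the line,
\begin{equation}\label{gain}
n^5e^{s/v_1}\Phi(s)=\pm\tfrac12\omega_*\kappa^2\sum_{|k|\le R^3}\gamma_kI_k+O(n^{-1/16}).
\end{equation}
For $\varepsilon=b=1$ the sum is doubled. Indeed, the second wave contributes equally by symmetry, and the mixed terms are negligible because $(w_1,w_2)_B=0$.

\emph{The limit of the sum.} Up to $o(1)$, we may replace $\gamma_k$ by $(4/b)e^{-4\Lambda_k/R^4}/\Lambda_k$ and sum over all $k$. With these coefficients, $\sum_k\gamma_k\varphi_k\otimes\varphi_k$ is the Dirichlet heat kernel of $-\varepsilon\partial_x^2-\partial_y^2$, integrated over $t\ge4/R^4$. By the method of images, it converges with all derivatives to the Green function at points on opposite sides. Separation of variables shows that $\partial_{xyy}\partial_{x'y'y'}$ of the Green function, at $(1,y)$ and $(0,y')$, is a nonzero multiple of
\[
\sum_{\eta\in(\pi/b)\mathbb N}\frac{\eta^5}{\sinh(\eta/\sqrt\varepsilon)}\sin\eta y\,\sin\eta y' .
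\]
The Fourier transform of $F'$ is a nonzero multiple of $\eta^5/\sinh(\eta/\sqrt\varepsilon)$. By Poisson summation, the last series is therefore a nonzero multiple of
\[
\sum_{j\in\mathbb Z}\bigl[F'(y-y'+2jb)-F'(y+y'+2jb)\bigr].
\]
Set $y=y'+\sigma$ and integrate over $0<y'<b-\sigma$. Since $F$ is odd, the result is $J(\varepsilon,b)$. Consequently there are a constant $c_*\ne0$ and signs depending only on $n$ such that $\Psi(s)=\pm n^5e^{s/v_1}\Phi(s)$ tends to $c_*$, uniformly for $\Re s=1$, $|s|\le R$.

\emph{Existence of an eigenvalue.} Suppose that, along a sequence of $n$, $\det L$ has no zero in $|s|\le R$. Both $\det L$ and $\det L_0$ are then polynomials of degree at most $bn^2$ without zeros in this disc. Hence $\Phi$ is analytic and $|\Phi|\le Cn^2$ for $|s|\le R/2$.

Consider the half-disc $|s-1|\le R/4$, $\Re s\le1$. We have $|\Psi-c_*|\le Cn^7$ on its arc, and $|\Psi-c_*|\le\delta_n\to0$ on its diameter. At $s_0=1-\sqrt R$, the arc has harmonic measure $\vartheta\le C/\log^2n$. The two-constants theorem \cite{Ran} gives
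\[
|\Psi(s_0)-c_*|\le\delta_n^{1-\vartheta}(Cn^7)^\vartheta\to0 .
\]
On the other hand, $|\Psi(s_0)|\le Cn^7e^{-(\log n)^2/v_1}\to0$. This is a contradiction. So $L(\omega)$ is singular for some $|\omega-\omega_*|\le R/(2\varepsilon n)$, and Lemma~\ref{pencil} applies.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $0<\varepsilon\le1/4$, and let $\rho_*$ and $\sigma$ be given by \eqref{rhosigma}. Then $\rho(E)<\lfa=\rho_*$ on every grid. Moreover:
\begin{enumerate}
\item[(a)] if $b<\sigma$, then $\limsup_{n\to\infty}\rho(E)<\lfa$;
\item[(b)] if $b>\sigma$ and $b$ is not one of the finitely many zeros of $J(\varepsilon,\cdot)$ in this range, then $\lfa-\rho(E)\le Cn^{-1}\log^4n$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{upper}, the eigenvalues lie in the disc of radius $\rho_*=\lfa$ and can approach its boundary only at $\rho_*$. Theorem~\ref{gap} then gives (a), and Theorem~\ref{lower} gives (b).
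\end{proof}

\section{Examples and extensions}

For $\varepsilon=1/4$ we have $\lfa=25/37$ and $\sigma=70/31$. This case is also the Poisson equation with a horizontal step twice the vertical one. In that setting, the LFA strictly overestimates the limiting convergence factor when the ratio of height to width is below $35/31$, in particular on a square. It is asymptotically exact for all but finitely many larger ratios.

For the Poisson equation on the unit square with equal steps, $\rho_*=2/5$ and $\sigma=4/7$. Here
\[
J(1,1)=\Bigl(\frac\pi2\Bigr)^4\sum_{j\in\mathbb Z}\Bigl(\frac{3\pi}{14}\tanh^{(5)}+\tanh^{(4)}\Bigr)\Bigl(\frac{2\pi}7+j\pi\Bigr).
\]
To two decimals, the terms with $j=0$ and $j=-1$ are $-3.30$ and $0.62$. The other terms add up to less than $0.03$ in absolute value, because $|\tanh^{(4)}|\le8\cosh^{-2}$ and $|\tanh^{(5)}|\le16\cosh^{-2}$. Thus $J(1,1)\ne0$. By Theorem~\ref{lower}, an eigenvalue of $E$ tends to $2/5$, and
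\[
\rho(E)\ge\tfrac25-Cn^{-1}\log^4n .
\]

On the unit square with general $\varepsilon$, the condition $\sigma<1$ reads $(2\varepsilon+1)(3\varepsilon^2-1)>0$. The function $J(\cdot,1)$ is analytic and not identically zero. Hence $\rho_*$ is a limit of Dirichlet eigenvalues for all but finitely many $\varepsilon\in(1/\sqrt3,1]$, and it is not such a limit for any $\varepsilon<1/\sqrt3$.

For $\varepsilon>1/4$, Lemma~\ref{energy} still gives $\Re(1-\lambda)^{-1}<(1-\rho_*)^{-1}$ for every eigenvalue of $E$. We have not excluded other eigenvalues of modulus larger than $\rho_*$, either for $E$ or for its symbol. In particular, the equality $\lim\rho(E)=2/5$ for the Poisson equation is not proved here. The critical height $b=\sigma$, the zeros of $J$, several sweeps and more than two grids are also not covered.

\end{document}
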